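\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eul}{\mathrm{e}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{0}}
\newcommand{\bp}{\bar{\mathbf{p}}}

\begin{document}

\title{\bf Constant-Factor Mitigation of Systemic Risk Without Knowledge of the Financial Network}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper asks how much a regulator loses by injecting cash into a financial network without knowing who owes what to whom. We consider a one-period network without bankruptcy costs. Defaulting nodes may divide their funds by any monotone rule, and the loss may be any sum of increasing functions of the nodes' unpaid liabilities, including the number of defaults. The total cost is the loss plus a fixed price per dollar injected. We show that paying each node a function of its own funding gap keeps the total cost within a factor of 2 of the fully informed optimum. Running $m$ trial clearings and acting on a random one improves the factor to $\eul/(\eul-1)+O(1/m)$ in expectation. Among policies in which a node's injection depends only on the network upstream of it, $\eul/(\eul-1)$ is the best possible factor, and 2 is the best possible for deterministic policies once seniority is allowed. With one parameter tuned from aggregate totals, our rule spends at most $(1+\delta)C$ and loses at most $(1+\epsilon)(1+1/\delta)$ times the optimum for budget $C$. With two seniority classes, this trade-off is nearly optimal even for efficient algorithms that see the whole network: for every sufficiently small fixed $\delta$, it is NP-hard to achieve a factor of order $1/(\delta\log^2(1/\delta))$. For the number of defaults under proportional payments, we prove hardness at order $1/(\sqrt{\delta}\log(1/\delta))$.
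\end{abstract}

\section{Introduction}
A dollar given to a distressed bank may prevent a long chain of defaults, or it may pass straight to a creditor who could have absorbed the loss. Which of these happens depends on loans far from the recipient. Methods for optimizing bailouts therefore take the network of liabilities as their input. This input is confidential and hard to assemble during a crisis.

Li, Lin, Peleato-Inarrea and Pollak~\cite{Li14} formulated three allocation problems in the clearing model of Eisenberg and Noe~\cite{EN}. In each, a regulator distributes a budget $C$ among the nodes.
\begin{enumerate}
\item[]{\bf Problem I:} Minimize a weighted sum of unpaid liabilities.
\item[]{\bf Problem II:} Minimize the number of defaults.
\item[]{\bf Problem III:} Minimize a weighted sum of unpaid liabilities plus a weighted count of defaults.
\end{enumerate}
In the \emph{Lagrangian formulation} there is no budget, and each injected dollar adds $\lambda$ to the objective.

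When all debts have equal seniority, they showed that Problem~I is a linear program. To spare the regulator from collecting the network, they solved it by a primal-dual exchange of messages among the nodes. They gave heuristics for Problem~II and a mixed-integer program for Problem~III. Their work raises two questions. How much does the regulator really need to know about the network? And what can be guaranteed when the problem is not convex, because defaults are counted or debts differ in seniority?

One rule addresses both questions. Call the difference between what a node owes and what it has its \emph{gap}. Consider a standing facility which covers part of every positive gap:
\begin{itemize}
\item in Problem I, the fraction $w_i/(\lambda+w_i)$ of the gap of node $i$, where $w_i$ is its weight;
\item in Problem II, the whole gap up to a uniform cap of $1/\lambda$.
\end{itemize}
The facility uses no bilateral exposures and no measure of centrality. Section~\ref{sec:alg} shows that its Lagrangian cost is at most twice the optimum. This holds for every network without bankruptcy costs, every monotone payment mechanism, and all three problems. A version with $m$ trial clearings achieves $\eul/(\eul-1)+O(1/m)$, where $\eul/(\eul-1)\approx1.58$. Thus complete knowledge of the network, together with unlimited computation, can reduce the total cost by at most about 37\%. Section~\ref{sec:upstream} shows that both constants are optimal for policies that cannot look downstream, the constant 2 being optimal for deterministic policies when seniority is allowed.

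The same facility handles a fixed budget. With $(1+\delta)C$ dollars, its loss is at most $1+1/\delta$ times the optimum for $C$ dollars, up to an arbitrarily small tuning error. For instance, twice the money leaves essentially at most twice the optimal number of defaults.

It is natural to expect a fully informed algorithm to do far better. For Problem~I with proportional payments, the linear program does. Section~\ref{sec:hard} shows that this advantage largely disappears with two seniority classes. Unless $\mathrm{P}=\mathrm{NP}$, no polynomial-time algorithm improves our factor $1+1/\delta$ by more than $O(\log^2(1/\delta))$ as $\delta\to0$, for Problem~I or Problem~II.

Our guarantees concern the cost that remains after intervention, rather than the improvement over doing nothing. They assume that cash is divisible, can be given to any node, and has the same price at every node.

\subsection{Related Literature}
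The closest work is~\cite{Li14}. Demange~\cite{De} targets small injections by a threat index computed from the network. Kanellopoulos, Kyropoulou and Zhou~\cite{KKZ} analyze the corresponding greedy policy and prove NP-hardness under default costs. Further hardness results for bailouts appear in~\cite{EW,JP}. Papachristou and Kleinberg~\cite{PK} approximate the total payment when bailouts are indivisible, with ratios that depend on financial connectivity. They also show that ranking nodes by equity can be arbitrarily bad for that objective at a fixed budget.

Interventions with less information have been studied through structured or random network models~\cite{AMS,DVV} and through distributed optimization~\cite{Li14,BB}. Glasserman and Young~\cite{GY} bound contagion using only node-level data. We are not aware of an earlier intervention rule that uses only such data and has a constant-factor guarantee on all networks. Clearing with seniority and with general monotone mechanisms is developed in~\cite{El,CH,BHH}.

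Our proofs use several known ideas. Monotone maps that conserve mass are $\ell_1$-nonexpansive~\cite{CT}, as is the clearing map~\cite{EN}, and Lemma~\ref{lem:compare} is a one-sided form of this principle. The constants 2 and $\eul/(\eul-1)$, the distribution of the random round, and the chain in Theorem~\ref{thm:upstream}(a) come from ski rental~\cite{KMMO}. Our allowances resemble the dual variables of Goemans and Williamson~\cite{GW}. Comparing a decentralized outcome with a handicapped optimum is in the spirit of~\cite{RT}, and trade-offs of the form $(1+\delta,1+1/\delta)$ are familiar from rounding convex relaxations~\cite{XA}. The hardness proof follows the long-code framework of~\cite{KKMO}, using the results of~\cite{KMS,MOO,DMR}.

\subsection{Outline of the Paper}
Section~\ref{sec:model} defines the model. Section~\ref{sec:alg} presents the algorithm and its guarantees. Section~\ref{sec:ext} treats unfolding shocks and bankruptcy costs. Section~\ref{sec:upstream} proves lower bounds for policies with limited information, and Section~\ref{sec:hard} proves them for efficient algorithms with complete information.

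\section{Model and Notation}\label{sec:model}

\begin{table}[t]
\caption{Vector quantities.}\label{tb:notation}
\begin{center}
\begin{tabular}{|l|l|}
\hline
\textsc{vector} & \textsc{$i$-th component}\\ \hline
$\mathbf{e}\ge\bz$ & external assets of node $i$\\ \hline
$\bc\ge\bz$ & cash injected into node $i$\\ \hline
$\bp$ & total liabilities of node $i$\\ \hline
$\bu\in[\bz,\bp]$ & shortfall, i.e., unpaid liabilities, of node $i$\\ \hline
$\bg(\bu)$ & gap of node $i$ before injection\\ \hline
$\by^t$ & allowance of node $i$ after round $t$\\ \hline
\end{tabular}
\end{center}
\end{table}

There are $N$ nodes. Node $i$ owes $L_{ij}\ge0$ to node $j$, and $\bar p_i=\sum_jL_{ij}$. Outside creditors are nodes without liabilities. Table~\ref{tb:notation} lists the main vectors. Vector inequalities and positive parts $(\cdot)^+$ are component-wise, and $|\mathbf{x}|$ is the sum of the entries of a nonnegative vector $\mathbf{x}$.

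\medskip\noindent\emph{Monotone payment mechanisms.}
When node $i$ is short by $x\in[0,\bar p_i]$, it leaves $\phi_{ij}(x)\in[0,L_{ij}]$ of its debt to $j$ unpaid. We assume only that
\begin{equation}\label{eq:mech}
\text{each $\phi_{ij}$ is nondecreasing, and }\quad \sum_j\phi_{ij}(x)=x .
\end{equation}
In particular, each $\phi_{ij}$ is continuous. Proportional payments are the case $\phi_{ij}(x)=xL_{ij}/\bar p_i$. With seniority classes, the shortfall falls on the most junior class first and is shared proportionally within a class. Different nodes may use different mechanisms.

Given the shortfalls $\bu$, the gap of node $i$ is
\[
g_i(\bu)=\bar p_i-e_i-\sum_j\big[L_{ji}-\phi_{ji}(u_j)\big]\ \le\ \bar p_i .
\]
The node can compute this from its own balance sheet and the total payment it receives. After an injection $\bc$, the network clears at the least solution $\bu(\bc)$ of $\bu=(\bg(\bu)-\bc)^+$. This corresponds to the greatest clearing payment vector, and it exists by Tarski's theorem.

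A pair $(\bu,\bc)$ with $\bu\in[\bz,\bp]$ and $\bc\ge\bz$ is \emph{feasible} if $\bu+\bc\ge\bg(\bu)$. It is \emph{tight} if $\bu+\bc=\bg(\bu)^+$. The pair $(\bu(\bc),\bc)$ is feasible. By Tarski's theorem, every feasible pair satisfies $\bu(\bc)\le\bu$.

\medskip\noindent\emph{Losses.}
Node $i$ has a nondecreasing, left-continuous loss function $f_i:[0,\bar p_i]\to[0,\infty)$, with $f_i(0)=0$ and $f_i(x)>0$ for $x>0$. Problems I, II and III correspond to
\[
f_i(x)=w_ix,\qquad f_i(x)=\mathbb{I}_{x>0},\qquad f_i(x)=w_ix+s_i\mathbb{I}_{x>0},
\]
with positive weights. We write
\[
\Phi(\bu)=\sum_if_i(u_i),\qquad F(\bc)=\Phi(\bu(\bc)),\qquad J(\bc)=\lambda|\bc|+F(\bc),
\]
where $\lambda>0$ is the price of cash. The fully informed optima are
\[
\OPT(C)=\min_{|\bc|\le C}F(\bc),\qquad J^*=\min_{\bc\ge\bz}J(\bc).
\]
They are attained, because the feasible pairs form a closed set and $\Phi$ is lower semicontinuous.

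\section{A Network-Blind Algorithm for Problems I, II, III}\label{sec:alg}

\subsection{Comparing Two Interventions}
Fix any benchmark intervention. We first show that a tight intervention cannot spend much on the nodes that it leaves no better off than the benchmark does.

\begin{lemma}\label{lem:compare}
Assume that $(\bu,\bc)$ is tight and $(\bu^*,\bc^*)$ is feasible. Then
\[
\sum_{i:\,u_i\ge u_i^*}c_i\ \le\ |\bc^*| .
\]
\end{lemma}
\begin{proof}
Let $P=\{i: u_i\ge u_i^*,\ g_i(\bu)>0\}$. A node with $g_i(\bu)\le0$ has $u_i=c_i=0$. Hence it suffices to bound $\sum_{i\in P}c_i$, and every $j\notin P$ has $u_j\le u_j^*$. For $i\in P$, tightness, feasibility and monotonicity give
\[
(u_i-u_i^*)+(c_i-c_i^*)\le g_i(\bu)-g_i(\bu^*)\le\sum_{j\in P}\big[\phi_{ji}(u_j)-\phi_{ji}(u_j^*)\big].
\]
Fix $j\in P$. By~(\ref{eq:mech}), the bracketed terms are nonnegative and their sum over all $i$ is $u_j-u_j^*$. Summing the inequality over $i\in P$ therefore yields
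\[
\sum_{i\in P}(u_i-u_i^*)+\sum_{i\in P}(c_i-c_i^*)\le\sum_{j\in P}(u_j-u_j^*).
\]
The shortfall terms cancel, which proves the lemma.
\end{proof}

\subsection{The Algorithm}
The algorithm has one parameter, a rate $h>0$. Each node keeps an \emph{allowance}, which is the loss that it may incur. The allowance starts at $y_i^0=0$ and grows by $h$ for every dollar that the node requests.

\medskip\noindent{\bf Algorithm} $\mathcal{F}$. In round $t=1,2,\ldots$:
\begin{itemize}
\item {\bf F1)} Each node $i$ adopts the following response. Faced with a gap $z$, it leaves unpaid the amount
\[
\psi_i^t(z)=\max\big\{x\in[0,z^+]:\ f_i(x)\le y_i^{t-1}+h(z^+-x)\big\}
\]
and requests the remainder $z^+-\psi_i^t(z)$ from the regulator.
\item {\bf F2)} The network clears. That is, $\bu^t$ is the least solution of $u_i=\psi_i^t(g_i(\bu))$, $i=1,\ldots,N$.
\item {\bf F3)} Each node records its request $c_i^t=g_i(\bu^t)^+-u_i^t$ and sets $y_i^t=y_i^{t-1}+hc_i^t$.
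\end{itemize}
The rounds are trials. Only the requests of one selected round are paid.

In the first round, a node with gap $z\ge0$ requests
\begin{equation}\label{eq:facility}
\frac{w_iz}{h+w_i},\qquad \min\Big\{z,\frac1h\Big\},\qquad \min\Big\{z,\frac{w_iz+s_i}{h+w_i}\Big\}
\end{equation}
in Problems I, II and III, respectively. We call $\bc^1$ the \emph{standing facility}.

\begin{lemma}\label{lem:response}
The algorithm is well defined, each pair $(\bu^t,\bc^t)$ is tight, and the following hold.
\begin{enumerate}
\item[(a)] Both $\psi_i^t(z)$ and $z^+-\psi_i^t(z)$ are nondecreasing in $z$.
\item[(b)] $f_i(u_i^t)\le y_i^t$.
\item[(c)] If $c_i^t>0$ and $u_i^t<x\le\bar p_i$, then $f_i(x)\ge y_i^t$.
\end{enumerate}
\end{lemma}
\begin{proof}
The set in Step F1 contains 0, and it is closed because $f_i$ is lower semicontinuous. So the maximum exists. The set grows with $z$, so $\psi_i^t$ is nondecreasing. Hence $\bu^t$ exists by Tarski's theorem, and Step F3 makes the pair tight.

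Let $0\le z\le z'$ and $x=\psi_i^t(z')-(z'-z)$. If $x\ge0$, then $x$ belongs to the set for $z$. In either case $\psi_i^t(z)\ge x$, which completes (a). Part (b) is the constraint in Step F1.

For (c), put $z=g_i(\bu^t)=u_i^t+c_i^t$. Every $x'$ with $u_i^t<x'\le\min\{x,z\}$ violates the constraint, so $f_i(x)\ge f_i(x')>y_i^{t-1}+h(z-x')$. Now let $x'$ decrease to $u_i^t$.
\end{proof}

Let $Y_t=|\by^t|$ be the total allowance. By Step F3 and Lemma~\ref{lem:response}(b),
\begin{equation}\label{eq:Y}
|\bc^t|=\frac{Y_t-Y_{t-1}}{h},\qquad F(\bc^t)\le\Phi(\bu^t)\le Y_t .
\end{equation}
Thus one sequence controls both the spending and the loss. The next lemma bounds this sequence in terms of any benchmark.

\begin{lemma}\label{lem:main}
For every feasible pair $(\bu^*,\bc^*)$ and every $t\ge0$,
\[
Y_t\le\Phi(\bu^*)+th|\bc^*| .
\]
\end{lemma}
\begin{proof}
Consider the excess allowance $X_t=\sum_i\big(y_i^t-f_i(u_i^*)\big)^+$, which starts at $X_0=0$. Suppose that the $i$-th term increases in round $t$. Then $c_i^t>0$ and $f_i(u_i^*)<y_i^t$, so Lemma~\ref{lem:response}(c) forces $u_i^*\le u_i^t$. The increase is at most $hc_i^t$. By Lemma~\ref{lem:compare},
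\[
X_t-X_{t-1}\le h\sum_{i:\,u_i^t\ge u_i^*}c_i^t\le h|\bc^*| .
\]
Hence $X_t\le th|\bc^*|$. Since $Y_t\le\Phi(\bu^*)+X_t$, the lemma follows.
\end{proof}

\subsection{The Lagrangian Formulation}
For an integer $m\ge1$, define
\[
\gamma=1+\frac1m,\qquad r_m=\frac{\gamma^m}{\gamma^m-1},\qquad
\alpha_t=\frac{\gamma^{t-1}}{m(\gamma^m-1)}\quad(t=1,\ldots,m).
\]
The $\alpha_t$ sum to one. We have $r_1=2$, $r_2=1.8$, and $r_m=\eul/(\eul-1)+O(1/m)$.

\begin{thm}\label{thm:lagrange}
Assume a monotone payment mechanism with no bankruptcy costs, and losses as in Section~\ref{sec:model}. Run Algorithm $\mathcal F$ for $m$ rounds with $h=\lambda/m$, and pay $\bc^t$ with probability $\alpha_t$. Then the expected cost is at most $r_mJ^*$. In particular, the standing facility with $h=\lambda$ satisfies $J(\bc^1)\le2J^*$.

The factor $r_m$ is also achieved deterministically in each of the following cases.
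\begin{enumerate}
\item[(a)] The regulator observes the totals $|\bc^1|,\ldots,|\bc^m|$ and pays the round that minimizes $(m+1)Y_t-mY_{t-1}$.
\item[(b)] Payments are proportional, each $f_i$ is convex, and the regulator pays $\sum_t\alpha_t\bc^t$.
\end{enumerate}
\end{thm}
\begin{proof}
By~(\ref{eq:Y}), we have $\lambda|\bc^t|+\Phi(\bu^t)\le(m+1)Y_t-mY_{t-1}$. Moreover,
\[
\gamma^{t-1}\big[(m+1)Y_t-mY_{t-1}\big]=m\big(\gamma^tY_t-\gamma^{t-1}Y_{t-1}\big).
\]
The weighted sum therefore telescopes. Using Lemma~\ref{lem:main} and $mh=\lambda$, we obtain
\begin{equation}\label{eq:avg}
\sum_{t=1}^m\alpha_t\big[\lambda|\bc^t|+\Phi(\bu^t)\big]\le r_mY_m\le r_m\big[\lambda|\bc^*|+\Phi(\bu^*)\big]
\end{equation}
for every feasible pair $(\bu^*,\bc^*)$. An optimal pair gives the first claim.

In case (a), the totals determine every $Y_t$, and the minimum of $(m+1)Y_t-mY_{t-1}$ is at most its average $r_mY_m$. In case (b), $\bg$ is affine, so $\sum_t\alpha_t(\bu^t,\bc^t)$ is feasible. Convexity of $\Phi$ bounds its cost by the left side of~(\ref{eq:avg}).
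\end{proof}

\subsection{A Fixed Budget}

\begin{thm}\label{thm:budget}
Under the assumptions of Theorem~\ref{thm:lagrange}, the following hold.
\begin{enumerate}
\item[(a)] Let $C,\delta>0$ and $\OPT(C)>0$. The standing facility with $h=\OPT(C)/(\delta C)$ spends at most $(1+\delta)C$, and its loss is at most $(1+1/\delta)\OPT(C)$.
\item[(b)] Let $B,\epsilon>0$. A regulator who observes only the total amount requested in trial clearings can find an injection $\bc$ with $|\bc|\le B$ such that
\[
F(\bc)\le(1+\epsilon)\frac{B}{B-C}\,\OPT(C)\qquad\text{simultaneously for all }0\le C<B .
\]
\end{enumerate}
\end{thm}
\begin{proof}
Let $K(h)=|\bc^1|$ be the spending of the facility at rate $h$. By~(\ref{eq:Y}) and Lemma~\ref{lem:main}, for every $C\ge0$,
\begin{equation}\label{eq:K}
F(\bc^1)\le hK(h)\le\OPT(C)+hC .
\end{equation}
Substituting the stated $h$ proves (a).

For (b), let $B_0=|\bg(\bz)^+|$ be the total request when every gap is covered in full. If $B\ge B_0$, injecting $\bg(\bz)^+$ gives zero loss. So assume $B<B_0$.

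By~(\ref{eq:K}) with $C=0$, we have $K(h)\le B$ for all large $h$. As $h\to0$, the bound $f_i(u_i^1)\le h\bar p_i$ forces $\bu^1\to\bz$. Since $K(h)\ge B_0-|\bu^1|$, we have $K(h)>B$ for all small $h$. Doubling or halving, followed by bisection, therefore finds rates $h_-<h_+\le(1+\epsilon)h_-$ with $K(h_-)>B\ge K(h_+)$. This search does not require $K$ to be monotone.

By~(\ref{eq:K}), $h_-B<\OPT(C)+h_-C$, so $h_-<\OPT(C)/(B-C)$. The facility at rate $h_+$ is within budget, and its loss is at most $h_+B$.
\end{proof}

\subsection{Implementation}
By Lemma~\ref{lem:response}(a), each $\psi_i^t$ is continuous and nondecreasing. Hence the iteration $u_i\leftarrow\psi_i^t(g_i(\bu))$, started at $\bz$, converges to $\bu^t$. This is the usual fixed-point clearing procedure. Its only messages are tentative payments from borrowers to their own creditors. For the standing facility in Problem~I, it contracts $\ell_1$ distances by the factor $h/(h+\min_iw_i)$, regardless of the size of the network.

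A round is also an ordinary clearing problem in a slightly larger network. Give node $i$ extra assets $\bar p_i$ and an extra debt $\bar p_i$ to a new node. When short by $z\le\bar p_i$, node $i$ leaves $\phi_{ij}(\psi_i^t(z))$ unpaid to $j$ and $z-\psi_i^t(z)$ unpaid to the new node. Larger shortfalls never occur, and we extend these functions linearly to them. By Lemma~\ref{lem:response}(a) this mechanism is monotone, and its least shortfall vector is $\bg(\bu^t)^+$.

Greatest clearing vectors for monotone piecewise-linear mechanisms can be computed in polynomial time~\cite{BHH}. Consequently, for Problems I--III with rational data and such mechanisms, Theorems~\ref{thm:lagrange} and~\ref{thm:budget}(b) give polynomial-time algorithms for fixed $m$ and $\epsilon$.

\subsection{Example: A Four-Node Network}
Consider the example from~\cite{Li14}, with proportional payments, $e_i=1$, $w_i=0.45$ and $\lambda=1$. The loans are $L_{AB}=L_{AC}=50$, $L_{BC}=20$, $L_{CA}=80$ and $L_{DC}=10$. The cost is $44.1$ without intervention, and the optimal cost is $26.05$.

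By~(\ref{eq:facility}), the standing facility covers $9/29$ of every gap. The resulting shortfalls are approximately $(20.44,\,0,\,10.64,\,6.21)$. The facility spends $16.78$ and incurs a loss of $16.78$, so its cost is $1.29$ times the optimum.

\section{Unfolding Shocks and Bankruptcy Costs}\label{sec:ext}

\subsection{Unfolding Shocks}
Bad news may arrive in stages before the due date, and assistance may be impossible to take back. The standing facility is compatible with both restrictions.

\begin{thm}\label{thm:online}
Under the assumptions of Theorem~\ref{thm:lagrange}, let the external assets follow any component-wise nonincreasing sequence. Then the injections of the standing facility with $h=\lambda$ are component-wise nondecreasing. At every stage, their cost is at most twice the optimum for the current assets.
\end{thm}
\begin{proof}
Lowering $\mathbf e$ raises the map $\bg$ and leaves $\psi_i^1$ unchanged. It therefore raises the least fixed point $\bu^1$ and every gap $g_i(\bu^1)$. By Lemma~\ref{lem:response}(a), no request decreases. Theorem~\ref{thm:lagrange} applies at each stage.
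\end{proof}

\subsection{Bankruptcy Costs}
Now suppose that default destroys value, as in~\cite{RV}. A node with an uncovered gap $x$ leaves $\hat\phi_{ij}(x)$ unpaid to $j$. We assume that $\hat\phi_{ij}$ is nondecreasing, that $\hat\phi_{ij}(0)=0$, and that $\phi_{ij}\le\hat\phi_{ij}\le L_{ij}$ for some mechanism $\phi$ satisfying~(\ref{eq:mech}). The bankruptcy cost is $\ell_i(x)=\sum_j\hat\phi_{ij}(x)-x$. Gaps $\hat\bg$ and clearing are defined as before with $\hat\phi$ in place of $\phi$, and $f_i$ is evaluated at the uncovered gap.

\begin{thm}\label{thm:costs}
Assume that $\ell_i\le\omega f_i$ for all $i$. Select a round $t$ as in Theorem~\ref{thm:lagrange}, using the mechanism $\phi$ and the losses $(1+\lambda\omega)f_i$. Pay node $i$ the amount
\[
\hat c_i=c_i^t+\sum_j\big[\hat\phi_{ji}(u_j^t)-\phi_{ji}(u_j^t)\big].
\]
Then the expected cost is at most $r_m(1+\lambda\omega)$ times the optimum of the network with bankruptcy costs.
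\end{thm}
\begin{proof}
We have $\hat\bg(\bu^t)-\hat\bc=\bg(\bu^t)-\bc^t\le\bu^t$, so the uncovered gaps after paying $\hat\bc$ are at most $\bu^t$. The cost is thus at most
\[
\lambda|\bc^t|+\lambda\sum_j\ell_j(u_j^t)+\Phi(\bu^t)\le\lambda|\bc^t|+(1+\lambda\omega)\Phi(\bu^t).
\]
Since $\hat\bg\ge\bg$, any injection together with its uncovered gaps is a feasible pair for $\phi$. Apply~(\ref{eq:avg}) with the scaled losses.
\end{proof}

If the loss function includes the bankruptcy costs in full, then $\omega=1$. For Problem~I with the all-or-nothing payments of~\cite{Li14}, we only have $\omega=1/\min_iw_i$. In that case the theorem gives no factor independent of $\lambda$.

\section{Lower Bounds for Upstream Policies}\label{sec:upstream}
Call node $j$ \emph{upstream} of $i$ if $j=i$ or a chain of loans leads from debtor $j$ to creditor $i$. A policy is an \emph{upstream policy} if each $c_i$ depends only on announced parameters, a shared random seed, and the complete data of the nodes upstream of $i$.

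Algorithm $\mathcal F$ with an announced rate and a random round is an upstream policy, because the iteration in Step F2 at node $i$ involves only upstream nodes. It uses far less information than the definition permits. Nevertheless, the extra information does not help in the worst case.

\begin{thm}\label{thm:upstream}
Consider Problem~I with unit weights on acyclic networks. In (a) and (b), let the announced parameter be an integer $\lambda\ge2$.
\begin{enumerate}
\item[(a)] Even with proportional payments, no randomized upstream policy guarantees a Lagrangian factor below $1/\big(1-(1-1/\lambda)^\lambda\big)$. This tends to $\eul/(\eul-1)$ as $\lambda\to\infty$.
\item[(b)] With two seniority classes, no deterministic upstream policy guarantees a Lagrangian factor below $2-2/\lambda$.
\item[(c)] Let $\delta=1/(2n-2)$ for an integer $n\ge2$, and let $\delta$, $C$ and $\OPT(C)$ be announced. Even with proportional payments, every deterministic upstream policy that spends at most $(1+\delta)C$ has loss greater than $\OPT(C)/(8\delta)$ on some network.
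\end{enumerate}
\end{thm}
\begin{proof}
All the networks below have $\mathbf e=\bz$.

(a) In the network $G_n$, node $j$ owes 1 to node $j+1$ for $j=1,\ldots,n$. Fix the seed. The injection $c_j$ is the same in all $G_n$ with $n\ge j$, and so is the shortfall $u_j=(u_{j-1}-c_j)^+$, where $u_0=1$. The cost on $G_n$ is at least
\[
\sum_{j\le n}\big[\lambda(u_{j-1}-u_j)+u_j\big].
\]
Put $a=1-1/\lambda$, and draw $n$ with $\Pr(n\ge j)=a^{j-1}$. The expected cost is then at least $\lambda\sum_{j\ge1}(a^{j-1}u_{j-1}-a^ju_j)=\lambda$. The optimum is at most $\min\{n,\lambda\}$, whose expectation is $\lambda(1-a^\lambda)$. Averaging over the seed proves (a).

(b) We build the chain in response to the policy. Set $u_{-1}=u_0=1$. Node $j\ge1$ owes a junior debt $u_{j-1}$ to node $j+1$ and a senior debt $u_{j-2}-u_{j-1}$ to an outside creditor. These data determine $c_j$, and we set $u_j=(u_{j-1}-c_j)^+$.

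By induction, node $j$ has gap $u_{j-1}$ and shortfall $u_j$, all of which falls on node $j+1$. End the chain with a node $n+1$ that has no liabilities, and let $S_n=\sum_{j=1}^nu_j$. The policy costs at least $\lambda(1-u_n)+S_n$. Rescuing node 1 costs $\lambda$. Doing nothing costs at most the total liabilities, which are at most $S_n+2$.

If $S_n\to\infty$, the factor is unbounded. Otherwise $S_n\to S$ and $u_n\to0$, so the factor is at least $(\lambda+S)/\min\{\lambda,S+2\}\ge2-2/\lambda$.

(c) Take $n$ disjoint chains of unit loans. One chain has a single loan, and each of the others has $n$ loans. For $C=n-1$ we have $\OPT(C)=1$ and $(1+\delta)C=n-1/2$. The injections into the first nodes of the chains do not depend on which chain is short.

If all these injections are at most $3/4$, the loss is at least $n/4$. Otherwise, let the short chain be one whose first node receives more than $3/4$. The $n-1$ long chains then receive less than $n-5/4$ in total. At each of their $n$ levels, more than $1/4$ remains unpaid. In both cases the loss is at least $n/4>1/(8\delta)$.
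\end{proof}

\section{Hardness with Complete Information}\label{sec:hard}
We now allow the regulator to see the entire network, and restrict only the running time. Logarithms are to base 2. The constants have not been optimized.

\begin{thm}\label{thm:hard}
Fix $0<\delta<10^{-8}$. Given an acyclic network without bankruptcy costs and numbers $C,F^*>0$, it is NP-hard to distinguish
\[
\OPT(C)\le F^*\qquad\text{from}\qquad\OPT\big((1+\delta)C\big)>\beta F^*
\]
in each of the following cases.
\begin{enumerate}
\item[(i)] Every node has at most two seniority classes, the objective is that of Problem~I with unit weights or that of Problem~II, and $\beta=10^{-7}/\big(\delta\log^2(1/\delta)\big)$.
\item[(ii)] Payments are proportional, the objective is that of Problem~II, and $\beta=10^{-7}/\big(\sqrt\delta\log(1/\delta)\big)$.
\end{enumerate}
\end{thm}

In particular, Problem~I with two seniority classes and no extra budget is NP-hard to approximate within any constant factor.

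In our construction, the regulator saves money only by steering losses to nodes with spare equity. The losses must first get past a junior tranche. A good labeling of a unique game concentrates them enough to do so. If no good labeling exists, they spread out, and the junior tranche takes almost all of them.

\subsection{Two Known Results}
A \emph{unique game} consists of sets $V,V'$ of size $n$ and a distribution $\mu$ on triples $(v,v',\pi)$. Here $v\in V$, $v'\in V'$, and $\pi$ is a permutation of $[R]$. A labeling $\sigma$ satisfies a triple if $\sigma(v')=\pi(\sigma(v))$. The \emph{value} of the game is the largest probability that a labeling satisfies a random triple.

The 2-to-2 Games Theorem~\cite{DKKMS,KMS} implies the following. For every $\eta\in(0,1/10)$, there is $R\ge2$ such that it is NP-hard to distinguish value at least $2/5$ from value at most $\eta$. We may assume that $\mu$ has uniform marginals on $V$ and $V'$. To arrange this, view the game as a bipartite multigraph, replace each vertex by as many copies as its degree, and spread each edge evenly over the pairs of copies. This does not change the value.

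Next, let $k\ge2$ and $q=2^k$. Let $T$ be the symmetric Markov operator on $[q]^R$ that independently keeps each coordinate with probability $1/k$ and otherwise resamples it uniformly. Expectations and inner products on $[q]^R$ use the uniform distribution.

For $\xi:[q]^R\to[0,1]$, let $I_a^{\le d}(\xi)$ be the degree-$d$ influence of coordinate $a$. This is the sum of the squared Fourier coefficients of degree at most $d$ that involve $a$. It is convex in $\xi$ and at most 1, and $\sum_aI_a^{\le d}(\xi)\le d$.

Theorem~3.1 of~\cite{DMR}, which builds on~\cite{MOO}, provides $\tau>0$ and $d$, depending only on $k$, with the following property. If $\xi,\chi:[q]^R\to[0,1]$ and $I_a^{\le d}(\xi)<\tau$ for all $a$, then
\[
\langle\chi,T\xi\rangle\le\Gamma(\E\xi,\E\chi)+q^{-2}.
\]
Here $\Gamma(s,t)$ is the probability that two standard Gaussians with correlation $1/k$ lie below their $s$- and $t$-quantiles, respectively. Gaussian hypercontractivity~\cite{OD} gives $\Gamma(s,t)\le(st)^{k/(k+1)}$.

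\begin{lemma}\label{lem:tail}
Assume that $\xi:[q]^R\to[0,1]$ and $I_a^{\le d}(\xi)<\tau$ for all $a$. Then for every $\vartheta>0$,
\[
\E(T\xi-\vartheta)^+\le(\E\xi/\vartheta)^k+q^{-2}.
\]
\end{lemma}
\begin{proof}
Let $\chi$ be the indicator of $\{T\xi>\vartheta\}$, and let $\nu=\E\chi$. The left side equals $\langle\chi,T\xi\rangle-\vartheta\nu$. By the weighted inequality of arithmetic and geometric means,
\[
(\nu\,\E\xi)^{k/(k+1)}=(\vartheta\nu)^{k/(k+1)}\big[(\E\xi/\vartheta)^k\big]^{1/(k+1)}\le\vartheta\nu+(\E\xi/\vartheta)^k .
\]
Combining this with the bound on $\langle\chi,T\xi\rangle$ proves the lemma.
\end{proof}

\subsection{The Network}
Let $k$ be the largest integer with $160k2^k\le1/\delta$. Then
\begin{equation}\label{eq:k}
15\le k\le\log(1/\delta),\qquad q>\frac1{640k\delta},\qquad q\ge1280k .
\end{equation}
Take a unique game with $\eta<\min\{1/10,\ \tau^2/(128d)\}$, and put
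\[
Q=q^R,\qquad M=nQ,\qquad \theta=\frac1{10k},\qquad b=\frac{\theta Q}{q}\ge128 .
\]
No node has external assets. There are four groups of nodes.
\begin{itemize}
\item \emph{Sources} $(v',x')\in V'\times[q]^R$ and \emph{relays} $(v,x)\in V\times[q]^R$ form the first two groups. Source $(v',x')$ owes relay $(v,x)$ the amount
\[
n\sum_\pi\mu(v,v',\pi)\,T(x,x'\circ\pi),
\]
where $(x'\circ\pi)_a=x'_{\pi(a)}$. Sources pay proportionally. Each source owes 1 in total, and each relay is owed 1 in total.

In case (i), relay $(v,x)$ owes a junior debt $\theta$ to the first chain node and a senior debt $1-\theta$ to collector $v$. In case (ii), it owes 1 to collector $v$.
\item Each \emph{collector} $v\in V$ owes the first chain node $b$ less than it is owed. Thus it can absorb a loss of $b$.
\item The \emph{chain} has $M$ nodes. Each owes the next one exactly what it is owed. The last owes this amount to an outside creditor.
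\end{itemize}
The network is acyclic, and its size is polynomial for fixed $\delta$.

Write $u_{v'}(x')$ for the shortfall of source $(v',x')$. The gap of relay $(v,x)$ is $(T\xi_v)(x)$, where
\[
\xi_v(x)=\E_\mu\big[u_{v'}(x\circ\pi^{-1})\ \big|\ v\big]\in[0,1].
\]
Let $D_v$ be the amount left unpaid to collector $v$, and let $u_{\rm last}$ be the shortfall of the last chain node.

The positive part of the gap is 1 at a source and $D_v-\min\{b,D_v\}$ at a collector. At a relay or a chain node, it is the amount left unpaid to that node. Summing $u_i+c_i\ge g_i(\bu)^+$ over all nodes therefore gives
\begin{equation}\label{eq:conserve}
|\bc|\ge M-\sum_{v\in V}\min\{b,D_v\}-u_{\rm last}
\end{equation}
for every feasible pair, with equality for tight pairs. We set
\[
C=M-nb/4,\qquad F^*=2M/q .
\]

\subsection{Proof of Theorem~\ref{thm:hard}}
\begin{proof}
\emph{Games of large value.} Suppose that $\sigma$ satisfies a random triple with probability at least $2/5$. Call $v$ \emph{good} if the conditional probability given $v$ is at least $1/5$. At least $n/4$ elements of $V$ are good.

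Set $u_{v'}(x')=1$ if $x'_{\sigma(v')}=1$, and $u_{v'}(x')=0$ otherwise. For a good $v$, we have $\xi_v(x)\ge1/5$ whenever $x_{\sigma(v)}=1$. For these $x$, it follows that $(T\xi_v)(x)\ge1/(5k)=2\theta$. Give each such relay the shortfall $2\theta$ in case (i) and $\theta$ in case (ii). Give all remaining nodes zero shortfall.

Then $\bc=\bg(\bu)^+-\bu$ is nonnegative, and $(\bu,\bc)$ is tight. Each good collector has $D_v=\theta Q/q=b$, so~(\ref{eq:conserve}) gives $|\bc|\le C$. At most $2M/q$ nodes have a positive shortfall, and no shortfall exceeds 1. Hence $\OPT(C)\le F^*$ for both objectives.

\emph{Games of small value.} Suppose that the value is at most $\eta$. Put
\[
\zeta=\frac{\theta}{128}\ \text{ in case (i)},\qquad \zeta=\frac{\sqrt{\theta/q}}{512}\ \text{ in case (ii)}.
\]
Let $\bc$ be any injection with $F(\bc)\le\zeta M$, and let $\bu=\bu(\bc)$. We will show that $|\bc|>(1+\delta)C$.

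Shortfalls do not increase along the chain. Therefore $u_{\rm last}\le\zeta<1$ in Problem~I, and $u_{\rm last}=0$ in Problem~II. In both problems the total shortfall of the sources is at most $\zeta M$. Since the marginals of $\mu$ are uniform, the average of $\E\xi_v$ over $v$ is at most $\zeta$.

Call $v$ \emph{exceptional} if at least one of the following holds:
\begin{enumerate}
\item $\E\xi_v>32\zeta$;
\item we are in case (ii), and more than $32\zeta Q$ of the relays $(v,x)$ default;
\item $I_a^{\le d}(\xi_v)\ge\tau$ for some $a$.
\end{enumerate}
By Markov's inequality, each of the first two conditions holds for at most $n/32$ elements of $V$.

Suppose that the third holds for more than $n/32$ elements, and label each of them by such an $a$. By convexity, $\E_\mu[I_{\pi(a)}^{\le d}(u_{v'})\mid v]\ge\tau$. Hence $I_{\pi(a)}^{\le d}(u_{v'})\ge\tau/2$ with conditional probability at least $\tau/2$. Each $u_{v'}$ has at most $2d/\tau$ coordinates with influence at least $\tau/2$. Label $v'$ by a random one of them, if there is any. The expected fraction of satisfied triples is at least $\tau^2/(128d)>\eta$, a contradiction. Thus at most $3n/32$ elements are exceptional.

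Now let $v$ be non-exceptional. The shortfall of a relay is at most its gap. In case (i), only the part above $\theta$ reaches the collector. Since $\E\xi_v\le\theta/4$, Lemma~\ref{lem:tail} and~(\ref{eq:k}) give
\[
D_v\le Q\,\E(T\xi_v-\theta)^+\le2Q/q^2\le b/64 .
\]
In case (ii), take $\vartheta=128\zeta$. A defaulting relay passes on at most $\vartheta+((T\xi_v)(x)-\vartheta)^+$, and the other relays pass on nothing. Lemma~\ref{lem:tail} gives
\[
D_v\le32\zeta Q\cdot128\zeta+2Q/q^2\le b/64+b/64 .
\]

In both cases, $\sum_v\min\{b,D_v\}\le3nb/32+nb/32=nb/8$. Also $u_{\rm last}<1\le nb/16$. By~(\ref{eq:conserve}),
\[
|\bc|>M-\frac{3nb}{16}=C+\frac{M}{160kq}\ge(1+\delta)C .
\]
Therefore $\OPT((1+\delta)C)>\zeta M=(\zeta q/2)F^*$.

Finally, by~(\ref{eq:k}), the factor $\zeta q/2$ satisfies
\[
\frac{q}{2560k}\ge\frac{10^{-7}}{k^2\delta}\ \text{ in case (i)},\qquad
\frac{\sqrt{q/(10k)}}{1024}\ge\frac{10^{-7}}{k\sqrt\delta}\ \text{ in case (ii)}.
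\]
Since $k\le\log(1/\delta)$, this completes the proof.
\end{proof}

\section{Conclusions}
We have shown that, without bankruptcy costs, a regulator can come within a constant factor of the optimal total cost while knowing nothing about the pattern of loans. This holds for every monotone payment mechanism and for all three objectives of~\cite{Li14}. A standing facility achieves the factor 2, and trial clearings bring it down toward $\eul/(\eul-1)$. Under a fixed budget, the same facility trades money against losses at a rate that no efficient algorithm can improve by more than a squared logarithm once debts have two seniority classes, unless $\mathrm{P}=\mathrm{NP}$.

Two questions remain open. For Problem~II with proportional payments, the best factor achievable in polynomial time lies between roughly $\delta^{-1/2}$ and $\delta^{-1}$. For general monotone mechanisms, we do not know whether a fully informed polynomial-time algorithm can beat $\eul/(\eul-1)$ in the Lagrangian formulation.

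\end{document}
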